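# On estimation and detection of smooth functions on high-dimensional domains: asymptotic optimality of the ball

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20, 35P15.

*Key words and phrases.* High-dimensional estimation, signal detection, sharp separation rates, Neumann eigenvalues, isoperimetric problem.

**Abstract**

A function is observed in Gaussian white noise of level $\varepsilon$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ of volume one. It belongs to a Sobolev ball defined by a fixed power of the Neumann Laplacian. We ask how small the minimax risk and the detectable signal can be made by the choice of $\Omega$, as $\varepsilon\to0$ and $n\to\infty$. We find both quantities with exact constants and show that the Euclidean ball attains them. This is done for $\log n=o(\log\varepsilon^{-1})$, and also when $\varepsilon^{-2}$ (for detection, $\varepsilon^{-4}$) lies strictly between the orders of two consecutive integer powers of $n$.

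The results follow from an isoperimetric theorem for the whole Neumann spectrum. For every $\delta>0$, the eigenvalue counting functions satisfy $N_\Omega((1+\delta)\lambda)\ge c(\delta)N_{\rm ball}(\lambda)$, with $c(\delta)>0$ independent of $n$, $\Omega$ and $\lambda$. As $n\to\infty$, the ball maximizes the $k$-th eigenvalue up to a factor $1+o(1)$, except possibly when $k$ is of the order of $n,n^2,n^3,\dots$.

## 1 Statement of the problem

Let $\mathcal D_n$ be the family of bounded open sets $\Omega\subset\mathbb R^n$ of volume one with Lipschitz boundary. They need not be convex or connected. Let $B_n\in\mathcal D_n$ be the ball and $\varrho_n$ its radius. We put
$$\kappa=2\pi e,\qquad\text{so that}\qquad \varrho_n^2\sim n/\kappa\quad\text{as } n\to\infty .$$

For $\Omega\in\mathcal D_n$, consider the observation
$$X=f+\varepsilon\dot W,\qquad f\in L_2(\Omega),$$
where $\dot W$ is Gaussian white noise on $\Omega$. Let $0=\mu_0\le\mu_1\le\dots$, $\mu_k=\mu_k(\Omega)$, be the eigenvalues of the Neumann Laplacian $L=-\Delta$, and let $\phi_k$ be orthonormal eigenfunctions. For a fixed $\sigma>0$, set
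$$\|f\|_{\sigma,2}^2=\sum_k\mu_k^\sigma(f,\phi_k)^2,\qquad \mathcal F(\Omega)=\{f:\|f\|_{\sigma,2}\le1\}.$$
For $\sigma=1$ the constraint is $\int_\Omega|\nabla f|^2\le1$, with no boundary condition. Higher derivatives without boundary conditions are treated in Remark 5.1.

In the estimation problem we study the minimax risk
$$R_\varepsilon^2(\Omega)=\inf_{\hat f}\sup_{f\in\mathcal F(\Omega)}E_f\|\hat f-f\|_2^2 .$$
In the detection problem we study the minimax error probability
$$\gamma_\varepsilon(\Omega,r)=\inf_\psi\Big(E_0\psi+\sup_{f\in\mathcal F(\Omega),\ \|f\|_2\ge r}E_f(1-\psi)\Big),$$
where $\psi$ runs over all tests.

For periodic functions of one variable, sharp asymptotics are due to Pinsker [18] and Ermakov [6]. Ingster and Suslina [10] treated periodic functions on the unit cube with $n\to\infty$. For the semi-norm given by the periodic Laplacian they obtained
$$R_\varepsilon^2\sim\varepsilon^{4\sigma/(n+2\sigma)}\Big(\frac e{2\pi n}\Big)^\sigma,\qquad n\ll\log\varepsilon^{-1},\tag{1}$$
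$$R_\varepsilon^2\sim\Big(\frac{\log n-\log\log\varepsilon^{-1}}{8\pi^2\log\varepsilon^{-1}}\Big)^\sigma,\qquad \log n\ll\log\varepsilon^{-1}\ll n .\tag{2}$$
They also found that detection has a sharp threshold when $n\to\infty$, and that consistency requires $\log n=o(\log\varepsilon^{-1})$. Their proofs count lattice points. Related bounds for approximation numbers on the torus and the cube are in [13], [17]. For Lipschitz regression under isotropic log-concave designs, bounds with unspecified constants are in [2].

The aim of this paper is to determine how much of this curse of dimensionality is present on every domain. The number of lattice points is then replaced by
$$N_\Omega(\lambda)=\#\{k\ge0:\mu_k(\Omega)<\lambda\},$$
and the best domain is governed by the classical extremal problem
$$\mu^*_{k,n}=\sup_{\Omega\in\mathcal D_n}\mu_k(\Omega).$$
The maximizer is the ball for $k=1$ (Szegő [19], Weinberger [21]) and two equal balls for $k=2$ (Bucur and Henrot [3]). For $k\ge3$ the problem is open in general, see [4]. Kröger [12] proved
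$$\mu_{k,n}^*\le(1+n/2)^{2/n}\,W_{k,n},\qquad W_{k,n}=4\pi^2\varrho_n^2k^{2/n}.$$
Pólya's conjecture is that $\mu^*_{k,n}\le W_{k,n}$. Pólya's inequality was recently proved for balls [14], and for all domains in dimension $n\ge6$ in a range of indices [22]. However, $W_{k,n}$ is always at least of order $n$. Even the full conjecture would therefore allow a domain on which the risk tends to zero with $n$ arbitrarily large relative to $\varepsilon^{-1}$. We need the true size of $\mu_{k,n}^*$.

Section 2 contains the results. Sections 3 and 4 bound $N_\Omega(\lambda)$ for large and for bounded $\lambda$, by different methods. Section 5 combines these bounds and gives the statistical conclusions.

## 2 Main results

For $a>0$, put
$$g(a)=(1+a)\log(1+a)-a\log a,\qquad \Lambda_n(a)=\kappa\,n\,a(1+a).$$
The function $g$ is concave and increases from $g(0)=0$ to $\infty$. Its derivative is $g'(a)=\log(1+1/a)$, and $ag'(a)$ increases from $0$ to $1$.

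### 2.1 The extremal problem for eigenvalues

**Theorem 1**

*(1) For every $\delta>0$ there is $c(\delta)>0$ such that, for all $n\ge1$, $\Omega\in\mathcal D_n$ and $\lambda>0$,*
$$N_\Omega((1+\delta)\lambda)\ge c(\delta)\,N_{B_n}(\lambda).$$

*(2) Let $n\to\infty$ and $\binom{n+\ell-1}{\ell-1}\le k=o(n^\ell)$, where $\ell\ge1$ is a fixed integer. Then*
$$\mu^*_{k,n}\sim\mu_k(B_n)\to\kappa\ell .$$

*(3) Let $n\to\infty$ and $\log k/\log n\to\infty$. Then*
$$\mu^*_{k,n}\sim\mu_k(B_n)\sim\Lambda_n(a),\qquad\text{where}\quad ng(a)=\log k .$$

In part (3) we have $\Lambda_n(a)/W_{k,n}\sim\exp(2-(1+2a)g'(a))$. The right-hand side tends to one when $\log k\gg n$, and there the upper bound already follows from [12]. It stays below one when $\log k=O(n)$ and tends to zero when $\log k=o(n)$.

**Remark 2.1** Parts (2) and (3) leave out only certain indices $k\asymp n^\ell$. Some exclusion is necessary. Take the cylinder of height $1/2$ over an $(n-1)$-dimensional ball of volume $2$. Since $4\pi^2>2\kappa$, Section 3.3 shows that it has $\mu_n\ge2\kappa-o(1)$. Linear test functions give $\mu_n(B_n)\le\kappa+o(1)$.

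### 2.2 Estimation problem

In Theorems 2 and 3, $\varepsilon\to0$ and $n=n_\varepsilon\to\infty$.

**Theorem 2**

*(1) Let $\log n=o(\log\varepsilon^{-1})$. Then*
$$\inf_{\Omega\in\mathcal D_n}R_\varepsilon^2(\Omega)\sim R_\varepsilon^2(B_n)\sim\Lambda_n(a_\varepsilon)^{-\sigma},\qquad g(a_\varepsilon)=\frac{2\log\varepsilon^{-1}}{n+2\sigma}.$$

*(2) Let $n^{\ell-1}\ll\varepsilon^{-2}\ll n^\ell$ for a fixed integer $\ell\ge1$. Then*
$$\inf_{\Omega\in\mathcal D_n}R_\varepsilon^2(\Omega)\sim R_\varepsilon^2(B_n)\to(\kappa\ell)^{-\sigma}.$$

### 2.3 Detection problem

**Theorem 3** *Assume one of the following, and define $r_\varepsilon^*$ accordingly.*

*(1) $\log n=o(\log\varepsilon^{-1})$, and*
$$r_\varepsilon^*=\Lambda_n(b_\varepsilon)^{-\sigma/2},\qquad g(b_\varepsilon)=\frac{4\log\varepsilon^{-1}}{n+4\sigma}.$$

*(2) $n^{\ell-1}\ll\varepsilon^{-4}\ll n^\ell$ for a fixed integer $\ell\ge1$, and $r_\varepsilon^*=(\kappa\ell)^{-\sigma/2}$.*

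*Then $r_\varepsilon^*$ is the sharp separation rate on the ball, and no domain has a smaller one:*
$$\gamma_\varepsilon(B_n,r_\varepsilon)\to0\quad\text{if}\quad\liminf r_\varepsilon/r_\varepsilon^*>1,$$
$$\inf_{\Omega\in\mathcal D_n}\gamma_\varepsilon(\Omega,r_\varepsilon)\to1\quad\text{if}\quad\limsup r_\varepsilon/r_\varepsilon^*<1 .$$

Theorems 1–3 are proved in Section 5.

We now compare with the periodic case. If $n\ll\log\varepsilon^{-1}$, then $a_\varepsilon\sim e^{g(a_\varepsilon)-1}$ and Theorem 2 gives exactly (1). If $\log n\ll\log\varepsilon^{-1}\ll n$, then
$$\inf_\Omega R_\varepsilon^2(\Omega)\sim\Big(\frac{\log n-\log\log\varepsilon^{-1}}{4\pi e\log\varepsilon^{-1}}\Big)^\sigma,\qquad (r_\varepsilon^*)^2\sim2^{-\sigma}\inf_\Omega R_\varepsilon^2(\Omega).$$
This risk exceeds (2) by the factor $(2\pi/e)^\sigma$. In this zone periodicity therefore gives a gain that no choice of domain can reproduce. Finally, if $\log\varepsilon^{-1}=O(\log n)$, then by monotonicity in $\varepsilon$ the risk stays bounded away from zero on all domains.

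### 2.4 Bounds for the counting function

The theorems above rest on the next two results.

**Theorem 4**

*(1) For all $n\ge1$, $\Omega\in\mathcal D_n$, $a>0$, $p>1$ and $\lambda>\Lambda_n(a)$,*
$$N_\Omega(\lambda)\ge\Big(1-\frac{\Lambda_n(a)}\lambda\Big)^{p/(p-1)}\big((1+a)^p-a^p\big)^{n/(p-1)}.\tag{3}$$

*(2) For $\delta\in(0,1)$ and $C>0$ there are $A$ and $n_0$ such that, for $n\ge n_0$, $a\ge A/n$ and $\Omega\in\mathcal D_n$,*
$$N_\Omega((1+\delta)\Lambda_n(a))\ge n^Ce^{ng(a)},\qquad N_{B_n}((1-\delta)\Lambda_n(a))\le n^{-C}e^{ng(a)}.\tag{4}$$

Theorem 4 is proved in Section 3.

**Theorem 5** *For an integer $\ell\ge0$ and $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $\Omega\in\mathcal D_n$,*
$$N_\Omega(\kappa\ell+\delta)\ge c\,n^\ell,\qquad N_{B_n}(\kappa(\ell+1)-\delta)\le\binom{n+\ell}{\ell}.\tag{5}$$

Theorem 5 is proved in Section 4.

## 3 Proof of Theorem 4

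As in [12], we test with plane waves. We average them with a Gaussian weight and bound a Schatten norm of the resulting operator.

### 3.1 An inequality for the Gaussian kernel

Fix $\tau>0$ and $p,q\in(1,\infty)$, with conjugate exponents $p',q'$. Write $\|A\|_{(p)}=(\operatorname{Tr}|A|^p)^{1/p}$.

For $x\in\mathbb R^n$, let $\Pi_x$ be the projector in $L_2(\mathcal N(0,\tau I_n))$ onto the unit vector $e_x(\xi)=e^{i(\xi,x)}$. Then $\Pi_x=\Pi_{x_1}\otimes\dots\otimes\Pi_{x_n}$, and $x\mapsto\Pi_x$ is uniformly continuous in trace norm. For $0\le w\in L_1(\mathbb R^n)$ put
$$T(w)=\int w(x)\Pi_x\,dx .$$
The non-zero eigenvalues of $T(w)$ are those of the integral operator with kernel
$$\sqrt{w(x)}\;e^{-\tau|x-y|^2/2}\sqrt{w(y)}.\tag{6}$$
The norm $\|T(w)\|_{(p)}$ is monotone in $w$, invariant under rotations of $w$, and multiplicative over tensor products. Let $\varphi_v$ be the density of $\mathcal N(0,v)$ on $\mathbb R$.

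**Lemma 3.1** *For $0\le w\in L_1\cap L_q(\mathbb R^n)$,*
$$\|T(w)\|_{(p)}\le C_*^n\|w\|_q,\qquad C_*=\sup_{v>0}\frac{\|T(\varphi_v)\|_{(p)}}{\|\varphi_v\|_q}.$$

Statements of this kind are studied for quantum Gaussian channels, see [5], [7]. The proof combines King's tensorization argument [11] with the doubling method of Lieb [16], in the form used by Geng and Nair [8].

**Proof.** *Step 1.* For $w$ on $\mathbb R\times\mathbb R^{n-1}$, set $w^\flat(x)=\|T(w(x,\cdot))\|_{(p)}$, $x\in\mathbb R$. We claim that
$$\|T(w)\|_{(p)}\le\|T(w^\flat)\|_{(p)}.\tag{7}$$

Take finitely many points $x_j\in\mathbb R$, numbers $c_j\ge0$, and operators $A_j\ge0$ with $\|A_j\|_{(p)}=1$. Let $G$ be the Gram matrix of the vectors $\sqrt{c_j}e_{x_j}$, and let $A=\bigoplus A_j$. The operator $\sum c_j\Pi_{x_j}\otimes A_j$ has the same non-zero eigenvalues as $A^{1/2}(G\otimes I)A^{1/2}$.

The Lieb–Thirring inequality states that $\operatorname{Tr}(A^{1/2}BA^{1/2})^p\le\operatorname{Tr}A^pB^p$ for $A,B\ge0$ and $p\ge1$ (see [1]). It gives
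$$\Big\|\sum_j c_j\Pi_{x_j}\otimes A_j\Big\|_{(p)}^p\le\sum_j(G^p)_{jj}\operatorname{Tr}A_j^p=\Big\|\sum_j c_j\Pi_{x_j}\Big\|_{(p)}^p .$$
Now divide a long interval into short cells $I_j\ni x_j$, and write $\int_{I_j}T(w(x,\cdot))\,dx=c_jA_j$. Then $c_j\le\int_{I_j}w^\flat$. Passing to the limit in trace norm yields (7).

*Step 2.* Let $n=1$ and $\chi(x)=e^{-\eta x^2}$, $\eta>0$. Put
$$C_\eta=\sup\{\|T(\chi w)\|_{(p)}:\ w\ge0,\ \|w\|_q\le1\}.$$
By the same discretization, the map $w\mapsto T(\chi w)$ on $L_q$ is a norm limit of maps of finite rank, so it is compact. Any maximizing sequence thus has a subsequence that converges weakly to a maximizer. This maximizer has norm one, so the convergence is strong. Hence the set $\mathcal M$ of maximizers is non-empty and compact in $L_q$.

Let $w\in\mathcal M$. Choose $A\ge0$ with $\|A\|_{(p')}=1$ and $\operatorname{Tr}AT(\chi w)=C_\eta$. The function $h(x)=\chi(x)\operatorname{Tr}A\Pi_x$ satisfies $\|h\|_{q'}\le C_\eta=\int hw$. The equality case of Hölder's inequality gives $C_\eta w^{q-1}=h\le\chi$. So the probability densities $w^q$, $w\in\mathcal M$, have uniformly bounded second moments.

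*Step 3.* For $w\in\mathcal M$ put
$$F(x,y)=w\Big(\frac{x+y}{\sqrt2}\Big)w\Big(\frac{x-y}{\sqrt2}\Big),\qquad w_1(x)=\|F(x,\cdot)\|_q .$$
The function $\chi(x)\chi(y)F(x,y)$ is obtained from $(\chi w)\otimes(\chi w)$ by an orthogonal change of variables. By (7) and the definition of $C_\eta$,
$$C_\eta^2\le C_\eta\|T(\chi w_1)\|_{(p)} .$$
Moreover, $w_1^q$ is the density of $(Z+Z')/\sqrt2$, where $Z,Z'$ are independent with density $w^q$. Thus $w_1\in\mathcal M$.

Iterate this operation. Each step multiplies the mean by $\sqrt2$, so the mean is zero by Step 2. By the central limit theorem and compactness, $\mathcal M$ contains a centered Gaussian function $w$. Then $\chi w$ is also a centered Gaussian function, and $\|\chi w\|_q\le1$. Hence $C_\eta\le C_*$.

Letting $\eta\to0$ proves the lemma for $n=1$. Induction with (7) proves it for all $n$. □

### 3.2 Lower bounds for an arbitrary domain

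Put
$$g_p(b)=\frac1{p-1}\log\big((1+b)^p-b^p\big),\qquad y(b)=\tfrac12\log\big(b(1+b)\big),\qquad \tau=\kappa a(1+a).$$
For $w=\varphi_v$, the kernel (6) is a Mehler kernel, so its eigenvalues form a geometric sequence. Their sum is $1$ and the sum of their squares is $(1+4\tau v)^{-1/2}$. They are therefore $b^j/(1+b)^{j+1}$, $j\ge0$, where $b(1+b)=\tau v$. This and Jensen's inequality give
$$\log\|T(\varphi_v)\|_{(p)}=-\frac{g_p(b)}{p'},\qquad \log\|\varphi_v\|_q\ge-\frac{\log(\kappa v)}{2q'}=-\frac{y(b)-y(a)}{q'} .$$
Consequently
$$p'\log C_*\le\sup_{b>0}\big\{\theta\,(y(b)-y(a))-g_p(b)\big\},\qquad\theta=p'/q'.\tag{8}$$

Write $b=1/(e^{2u}-1)$. Then $y=-\log(2\sinh u)$ and $(p-1)g_p=\log(2\sinh pu)+py$, so
$$\frac{dg_p}{dy}=p'\Big(1-\frac{\tanh u}{\tanh pu}\Big).$$
The ratio $\tanh u/\tanh pu$ increases from $1/p$ to $1$, because its logarithmic derivative is $2/\sinh2u-2p/\sinh2pu>0$. Thus $g_p$ is a convex function of $y$ with slopes in $(0,1)$.

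Choose $q$ so that $\theta$ is the slope at $b=a$. The supremum in (8) then equals $-g_p(a)$. Let $K$ be the operator on $L_2(\Omega)$ with kernel $e^{-\tau|x-y|^2/2}$. Lemma 3.1 with $w=\mathbb 1_\Omega$ gives
$$\|K\|_{(p)}\le e^{-ng_p(a)/p'} .$$

Let $P$ be the spectral projector of $L$ for $[0,\lambda)$. The function $e^{i(\xi,\cdot)}$ has norm one in $L_2(\Omega)$ and Dirichlet integral $|\xi|^2$. Hence
$$\|Pe^{i(\xi,\cdot)}\|_2^2\ge1-|\xi|^2/\lambda.\tag{9}$$
Average over $\xi\sim\mathcal N(0,\tau I_n)$ and apply Hölder's inequality for traces:
$$1-n\tau/\lambda\le\operatorname{Tr}PK\le N_\Omega(\lambda)^{1/p'}e^{-ng_p(a)/p'} .$$
Since $n\tau=\Lambda_n(a)$, this is (3).

To obtain the first inequality in (4), we take $p=1+s$ close to one. We use the bounds $1-e^{-x}\ge x/(1+x)$ and $\log(1+x)\ge x/(1+x)$. With $g'=g'(b)$ they give
$$g_p(b)=\log(1+b)+\frac1s\log\big(1+b(1-e^{-sg'})\big)\ge\log(1+b)+\frac{bg'}{1+s(1+b)g'} .$$
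Since $g(b)=\log(1+b)+bg'$ and $bg'\le1$, it follows that
$$g_p(b)\ge g(b)-s(1+g')\,bg'.\tag{10}$$

Let $t=(1+\delta)^{1/3}$, $\zeta=1-1/t$, $b=ta$ and $\lambda=(1+\delta)\Lambda_n(a)$. Then $1-\Lambda_n(b)/\lambda\ge\zeta$. By concavity, $g(b)\ge g(a)+\zeta bg'$. Apply (3) with $b$ in place of $a$ and $s=\zeta/(2+2g')$. By (10),
$$\log N_\Omega(\lambda)\ge ng(a)+\frac\zeta2\,nbg'(b)-\Big(1+\frac{2+2g'(b)}\zeta\Big)\log\frac1\zeta.\tag{11}$$
If $A\ge1$, $n\ge A^2$ and $a\ge A/n$, then $g'(b)\le\log(1+n)$ and
$$nbg'(b)\ge nag'(a)\ge A\log(1+n/A)\ge\tfrac12A\log n.\tag{12}$$
So the last term in (11) is at most $C(\delta)\log n$ in absolute value. Taking $A$ large proves the first inequality in (4).

### 3.3 Upper bounds for the ball

Let $n\ge3$. The radial Neumann eigenvalues of $B_n$ are $z_i^2/\varrho_n^2$, $i\ge0$. Here $z_0=0$, and $z_i$ is the $i$-th positive zero of the Bessel function $J_{n/2}$. It is classical that $z_i>n/2+\pi(i-1)$ for $i\ge1$.

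For spherical harmonics of degree $j$, the radial operator acquires the potential $j(j+n-2)/|x|^2$. Its eigenvalues therefore satisfy
$$\mu_{j,i}\ge\big(j(j+n-2)+z_i^2\big)/\varrho_n^2.\tag{13}$$
The spherical harmonics of degree at most $m$ span a space of dimension
$$D_m=\binom{n+m-1}{m}+\binom{n+m-2}{m-1}\le\min\Big(1,\frac{2n}{n+m}\Big)\binom{n+m}m.\tag{14}$$

Given $\lambda$, let $m$ be the largest integer with $m(m+n-2)\le\varrho_n^2\lambda$. By (13), only degrees $j\le m$ contribute to $N_{B_n}(\lambda)$. For each of them, at most $1+\varrho_n\sqrt\lambda\le m+n$ values of $i$ contribute. Hence
$$N_{B_n}(\lambda)\le2n\binom{n+m}m\le2n\,e^{ng(m/n)} .$$

Take $\lambda=(1-\delta)\Lambda_n(a)$. Since $\varrho_n^2\sim n/\kappa$, for $n\ge n_0(\delta)$ we have $m(m+n)\le(1-\delta/2)n^2a(1+a)$. This implies $m/n\le(1-\delta/4)a$. By concavity,
$$\log N_{B_n}(\lambda)\le ng(a)-\frac\delta4\,nag'(a)+\log2n .$$
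Together with (12), this gives the second inequality in (4). Theorem 4 follows. □

## 4 Proof of Theorem 5

For the ball, (13) shows that for large $n$ an eigenvalue below $\kappa(\ell+1)-\delta$ must have $i=0$ and $j\le\ell$. The second inequality in (5) then follows from (14).

The first inequality is trivial for $\ell=0$, so let $\ell\ge1$. The idea is that raising $\lambda$ by slightly more than $\kappa$ should multiply the number of eigenvalues by a factor of order $n$. This is false for $L$ itself, because its eigenfunctions may be concentrated in tiny parts of $\Omega$. We remove this obstruction by adding a non-negative potential.

### 4.1 An uncertainty inequality

**Lemma 4.1** *Let $u:\Omega\to\mathbb R^m$ be measurable, with $|u|^2\le h$ and $\int|u|^2=z>0$. For any real symmetric $m\times m$ matrices $M_1,\dots,M_n$,*
$$J(u):=\sum_{i=1}^n\int_\Omega|(x_iI-M_i)u(x)|^2dx\ \ge\ \frac{nz}\kappa\Big(\frac z{mh}\Big)^{2/n}.$$

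**Proof.** By homogeneity we may take $z=1$. Lieb's theorem [15] states that $A\mapsto\operatorname{Tr}\exp(C+\log A)$ is concave on positive definite matrices, for each symmetric $C$. As observed by Tropp [20], it implies $E\operatorname{Tr}e^{C+Y}\le\operatorname{Tr}e^C$ for a random symmetric matrix $Y$ with $Ee^Y=I$.

Let $v>0$, and let $\xi_i$ be independent standard Gaussian variables. Apply the last inequality successively to $Y_i=\xi_iM_i/\sqrt v-M_i^2/2v$. With $Q(x)=\sum_i(x_iI-M_i)^2$, we get
$$(2\pi v)^{-n/2}\int_{\mathbb R^n}\operatorname{Tr}e^{-Q(x)/2v}\,dx=E\operatorname{Tr}\exp\Big(\sum_iY_i\Big)\le m .$$
Let $\omega(x)$ be the least eigenvalue of $Q(x)$. Then $\int\omega|u|^2\le J(u)$. By Jensen's inequality,
$$e^{-J(u)/2v}\le\int|u|^2e^{-\omega/2v}\le hm(2\pi v)^{n/2}.$$
For $v=(mh)^{-2/n}/\kappa$ the right-hand side equals $e^{-n/2}$. Hence $J(u)\ge nv$. □

### 4.2 Choice of the potential

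Put $\Lambda=\kappa\ell+\delta$. We may assume $N_\Omega(\Lambda)\le n^\ell$, since otherwise there is nothing to prove. In this section, constants and $o(1)$ terms depend only on $\ell$ and $\delta$.

For measurable $V:\Omega\to[0,n]$, let $\lambda_0(V)\le\lambda_1(V)\le\dots$ be the eigenvalues of $L+V$. They satisfy $\lambda_k(V)\ge\mu_k$. Consider
$$\Phi(V)=\sum_k(\Lambda-\lambda_k(V))_+^2+n^{\ell+1}\int_\Omega V .$$
The admissible potentials form a weak-$*$ compact set. Since $(L+1)^{-1/2}$ is compact, weak-$*$ convergence of $V$ implies norm convergence of $(L+1)^{-1/2}V(L+1)^{-1/2}$, and hence convergence of each eigenvalue. So $\Phi$ has a minimizer $V$.

For the rest of this section, $\lambda_k$ and $\phi_k$ denote the eigenvalues and real orthonormal eigenfunctions of $L+V$ for this $V$. Their counting function is denoted by $\tilde N$. Note that $\tilde N\le N_\Omega$.

We have $\Phi(V)\le\Phi(0)\le\Lambda^2n^\ell$. Testing with the constant function gives
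$$\lambda_0\le\int V\le\Lambda^2/n.\tag{15}$$

Let $S=\{V<n\}$. If $U\subset\{V\le n-1/j\}$ for some $j$, then $V+t\mathbb 1_U$ is admissible for small $t>0$. First-order perturbation theory and minimality give
$$-2\sum_k(\Lambda-\lambda_k)_+\int_U\phi_k^2+n^{\ell+1}|U|\ge0 .$$
Also $\int V\phi_k^2\le\lambda_k$. Therefore
$$\sum_k(\Lambda-\lambda_k)_+\phi_k^2\le n^{\ell+1}\ \text{ a.e. on }S,\qquad\int_{\Omega\setminus S}\phi_k^2\le\lambda_k/n.\tag{16}$$

### 4.3 Two relations for matrix elements

Let $\mathcal E(f,h)=\int(\nabla f,\nabla h)+Vfh$ on $H^1(\Omega)$, and put
$$y_{jk}=\int_\Omega x\,\phi_j(x)\phi_k(x)\,dx\in\mathbb R^n .$$
We have $\mathcal E(x_i\phi_j,x_i\phi_j)-\mathcal E(\phi_j,x_i^2\phi_j)=\int\phi_j^2=1$. Expanding in eigenfunctions and summing over $i$ gives the Thomas–Reiche–Kuhn sum rule (compare [9]):
$$\sum_k(\lambda_k-\lambda_j)|y_{jk}|^2=n.\tag{17}$$

Next, subtracting $\mathcal E(\phi_j,x_i\phi_k)$ from $\mathcal E(\phi_k,x_i\phi_j)$ gives
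$$(\lambda_k-\lambda_j)\,y_{jk}=\int_\Omega(\phi_j\nabla\phi_k-\phi_k\nabla\phi_j).$$
By Bessel's inequality and $V\ge0$, for every $m'$,
$$\sum_{j,k<m'}(\lambda_k-\lambda_j)^2|y_{jk}|^2\le4\sum_{k<m'}\|\nabla\phi_k\|_2^2\le4\sum_{k<m'}\lambda_k.\tag{18}$$
The dimension appears in (17) but not in (18). This is the source of the factor $n$.

### 4.4 Growth of the counting function

Let $\eta=\delta/(2\ell+1)$ and $s_i=\eta+i(\kappa+2\eta)$, so that $s_\ell=\Lambda$. By (15), $\tilde N(s_0)\ge1$ for large $n$. It remains to show that
$$\tilde N(s_{i+1})\ge c\,n\,\tilde N(s_i),\qquad0\le i<\ell.\tag{19}$$

Fix $i$, and put
$$\lambda=s_i+\eta,\quad m=\tilde N(\lambda),\quad m'=\tilde N(s_{i+1}),\quad c_k=(\lambda-\lambda_k)_+,\quad Z=\sum_kc_k^2 .$$
Then $m\le n^\ell$ and $Z\ge\eta^2\tilde N(s_i)\ge\eta^2$. Take $u=(c_j\phi_j)_{j<m}$, and let $M_1,\dots,M_n$ be the coordinates of the vector-valued matrix $(y_{jk})_{j,k<m}$.

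By (16), $|u|^2\le\Lambda n^{\ell+1}$ on $S$, and $\int_S|u|^2\ge Z(1-\Lambda/n)$. Apply Lemma 4.1 to $u\mathbb 1_S$. The ratio $z/(mh)$ is at least $cn^{-2\ell-1}$, so its power $2/n$ is at least $1-o(1)$. Thus
$$J(u)\ge J(u\mathbb 1_S)\ge(1-o(1))\,nZ/\kappa.\tag{20}$$

On the other hand, $c_k=0$ for $k\ge m$, so Parseval's identity gives
$$J(u)=\sum_{j<m}\sum_{k\ge0}(c_j-c_k)^2|y_{jk}|^2 .$$
Since $|c_j-c_k|\le|\lambda_j-\lambda_k|$, the terms with $k<m'$ contribute at most $4\Lambda m'$, by (18).

For the remaining terms, multiply (17) by $c_j^2$ and sum over $j$:
$$\sum_{j<k}(c_j^2-c_k^2)(\lambda_k-\lambda_j)|y_{jk}|^2=nZ .$$
All terms of this sum are non-negative. For $j<m$ and $k\ge m'$ we have $c_k=0$ and $\lambda_k-\lambda_j\ge\kappa+\eta$. So these pairs contribute at most $nZ/(\kappa+\eta)$ to $J(u)$.

Comparing with (20), we obtain
$$4\Lambda m'\ge nZ\Big(\frac{1-o(1)}\kappa-\frac1{\kappa+\eta}\Big).$$
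This proves (19). Hence $N_\Omega(\Lambda)\ge\tilde N(s_\ell)\ge(cn)^\ell$, and Theorem 5 follows. □

## 5 Proof of Theorems 1–3

### 5.1 Proof of Theorem 1

(1) Choose $\delta'$ with $(1+\delta')/(1-\delta')=1+\delta$, and take $A$ from Theorem 4 (2) for $\delta'$ and $C=1$. For $n\ge A$ we have $\Lambda_n(A/n)\le2\kappa A$. So (4) gives the claim with $c=1$ for all large $n$ and all $\lambda\ge2\kappa A$.

For $\lambda<2\kappa A$, define the integer $\ell\ge0$ by
$$\kappa\ell<(1+\delta/2)\lambda\le\kappa(\ell+1).$$
Only finitely many $\ell$ occur. The number $\lambda$ is below $\kappa(\ell+1)$ by a fixed margin. If $\ell\ge1$, then $(1+\delta)\lambda$ exceeds $\kappa\ell$ by a fixed margin. Theorem 5 therefore gives, for large $n$,
$$N_\Omega((1+\delta)\lambda)\ge cn^\ell,\qquad N_{B_n}(\lambda)\le(n+1)^\ell .$$
For $\ell=0$ the first bound holds because $\mu_0=0$.

Finitely many dimensions remain. In each of them, (3) with $p=2$ and $\Lambda_n(a)=\lambda/2$ gives $N_\Omega(\lambda)\ge\frac14(1+2\lambda/(\kappa n))^{n/2}$. Weyl's law gives $N_{B_n}(\lambda)\le C_n(1+\lambda)^{n/2}$. This proves (1).

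(2) Recall that $\mu_k<\lambda$ if and only if $N(\lambda)>k$. By Theorem 5, for large $n$ and all $\Omega$,
$$N_{B_n}(\kappa\ell-\delta)\le k<N_\Omega(\kappa\ell+\delta).$$
Since $\delta$ is arbitrary, (2) follows.

(3) If $na$ is bounded along a subsequence, then $ng(a)=O(\log n)$ along it. Hence $na\to\infty$. By (4), for large $n$ and all $\Omega$,
$$N_{B_n}((1-\delta)\Lambda_n(a))\le k<N_\Omega((1+\delta)\Lambda_n(a)).$$
This proves (3). □

### 5.2 Proof of Theorems 2, 3

We use the following standard bounds for ellipsoids.

**Lemma 5.1** *Let $\lambda>0$, $N=N_\Omega(\lambda)$ and $s=1/(\varepsilon^2\lambda^\sigma N)$. Then*
$$\lambda^{-\sigma}(1-s-s^2)\le R_\varepsilon^2(\Omega)\le\lambda^{-\sigma}+\varepsilon^2N.\tag{21}$$
*If $r^2\le\lambda^{-\sigma}$, then*
$$\gamma_\varepsilon(\Omega,r)\ge1-\tfrac12\big(e^{r^4/(2\varepsilon^4N)}-1\big)^{1/2}.\tag{22}$$
*If $v=(r^2-\lambda^{-\sigma})/\varepsilon^2>0$, then*
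$$\gamma_\varepsilon(\Omega,r)\le16N/v^2+16/v.\tag{23}$$

**Proof.** Let $X_k=X(\phi_k)$, where $\phi_k$ are again the eigenfunctions of $L$. The estimator $\sum_{k<N}X_k\phi_k$ gives the upper bound in (21).

For the lower bounds, take the prior $f=h\sum_{k<N}\pm\phi_k$ with independent symmetric signs. It is supported on $\mathcal F(\Omega)$ if $Nh^2\le\lambda^{-\sigma}$.

For $Nh^2=\lambda^{-\sigma}$, the Bayes risk equals $Nh^2(1-E\tanh^2(hX_0/\varepsilon^2))$. The bound $\tanh^2x\le x^2$ gives the lower bound in (21).

For $Nh^2=r^2$, the likelihood ratio has second moment $\cosh^N(h^2/\varepsilon^2)\le e^{r^4/(2\varepsilon^4N)}$ under the null hypothesis. This gives (22).

Finally, consider the statistic $\varepsilon^{-2}\sum_{k<N}X_k^2-N$. Under the null hypothesis it has mean $0$ and variance $2N$. Under an alternative it has mean $v'\ge v$ and variance $2N+4v'$. Rejecting when it exceeds $v/2$ and applying Chebyshev's inequality gives (23). □

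Put $\nu=1$ for estimation and $\nu=2$ for detection. In case (1) of the theorems, let $\Lambda=\Lambda_n(a)$ with $a=a_\varepsilon$ or $a=b_\varepsilon$ respectively. In case (2), let $\Lambda=\kappa\ell$. We claim that for each $\delta\in(0,1)$,
$$N_{B_n}((1-\delta)\Lambda)\ \ll\ (\varepsilon^2\Lambda^\sigma)^{-\nu}\ \ll\ \inf_{\Omega\in\mathcal D_n}N_\Omega((1+\delta)\Lambda).\tag{24}$$

In case (2) this is immediate from Theorem 5. In case (1) we have $ng(a)/\log n\to\infty$, so $na\to\infty$. Since $0\le g(a)-\log(1+a)\le1$ and $g'(a)\le\log(1+n)$,
$$\log\Lambda=\log(\kappa n)+2\log(1+a)-g'(a)=2g(a)+O(\log n).$$
The equation for $a$ reads $(n+2\nu\sigma)g(a)=2\nu\log\varepsilon^{-1}$. Hence
$$(\varepsilon^2\Lambda^\sigma)^{-\nu}=\exp\big(ng(a)+O(\log n)\big),$$
and (24) follows from (4) with $C$ large.

Now apply (21) with $\lambda=(1+\delta)\Lambda$ on an arbitrary domain, and with $\lambda=(1-\delta)\Lambda$ on the ball. By (24),
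$$(1+\delta)^{-\sigma}-o(1)\le\Lambda^\sigma\inf_\Omega R_\varepsilon^2(\Omega)\le\Lambda^\sigma R_\varepsilon^2(B_n)\le(1-\delta)^{-\sigma}+o(1).$$
Letting $\delta\to0$ proves Theorem 2.

If $\limsup r_\varepsilon/r_\varepsilon^*<1$, take $\lambda=(1+\delta)\Lambda$ with $\delta$ so small that eventually $r_\varepsilon^2\le\lambda^{-\sigma}$. By (24), the exponent in (22) tends to zero uniformly in $\Omega$.

If $\liminf r_\varepsilon/r_\varepsilon^*>1$, take $\Omega=B_n$ and $\lambda=(1-\delta)\Lambda$ with $\delta$ small. Then $v\ge c/(\varepsilon^2\Lambda^\sigma)$, so $N/v^2\to0$ by (24). Since $N\ge1$, also $v\to\infty$, and (23) gives $\gamma_\varepsilon\to0$. Theorem 3 follows. □

**Remark 5.1** Let $\sigma$ be an integer. Case (1) of Theorems 2 and 3 also holds for the class
$$\Big\{f\in H^\sigma(\Omega):\ \sum_{i_1,\dots,i_\sigma=1}^n\|\partial_{i_1}\cdots\partial_{i_\sigma}f\|_2^2\le1\Big\},$$
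which involves no boundary conditions. To see this, let $N^{(\sigma)}_\Omega(\lambda)$ count the eigenvalues of this quadratic form that lie below $\lambda^\sigma$. Inequality (9) holds for the corresponding projector, because $\min(1,|\xi|^2/\lambda)^\sigma\le|\xi|^2/\lambda$. Hence (3) holds for $N_\Omega^{(\sigma)}$.

Conversely, suppose that $f$ and all its derivatives of order below $\sigma$ are orthogonal to the first $N_\Omega(\lambda)$ eigenfunctions of $L$. Then the form is at least $\lambda^\sigma\|f\|_2^2$. So $N_\Omega^{(\sigma)}\le\sigma n^{\sigma-1}N_\Omega$. Thus (4) holds for $N^{(\sigma)}$, and the proof above applies unchanged.
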